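# Stochastic Decomposition Requires Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic Decomposition (SD) solves at most two second-stage linear programs per iteration and evaluates all earlier scenarios with stored dual vertices. Its convergence has been known since the early 1990s. We prove that regularized SD admits no polynomial complexity bound. For every large $q$ there is a two-stage stochastic linear program of size polynomial in $q$ on which SD, with high probability, fails to reach accuracy $1/\mathrm{poly}(q)$ within $2^q$ iterations. This holds for all choices of optimal dual vertices, all pruning rules, all constant or power-law proximal weights, and all averages of the iterates. The same bound applies to the SD-MM algorithm of Diao and Sen if stored vertices replace its exact second-stage solves. We also give a version of SD-MM that uses stored vertices, solves one linear program per scenario, and has dimension-free polynomial guarantees for linear and concave first-stage costs.

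## 1 Introduction

We study how many iterations Stochastic Decomposition needs for the two-stage stochastic program

$$\min_{x\in X}\ \zeta(x)\triangleq\mathbb E\big[F(x,\tilde\xi)+H(x,\tilde\xi)\big],\tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex, $F(\cdot,\xi)$ is linear or concave, and

$$H(x,\xi)=\min\{d^\top y:\ Dy=e(\xi)-C(\xi)x,\ y\ge0\}.\tag{2}$$

The SD algorithm of Higle and Sen [8, 9] treats linear $F$. It draws one scenario per iteration, solves (2) only for that scenario, and stores the optimal dual vertices. To build a cut, it assigns to each earlier scenario the best stored vertex. This *argmax procedure* is the source of its computational savings, and Sen and Liu [16] report strong results on large instances. The available theory is asymptotic. Higle and Sen prove convergence, and Liu and Sen [13] obtain an asymptotic rate for quadratic models, with constants that depend on the instance.

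Diao and Sen [5] combine SD with majorization-minimization to handle concave $F$, and they ask for convergence rates and finite-sample guarantees. Their algorithm, SD-MM, does not use the argmax procedure: it solves (2) for every sampled scenario at every cut. It is natural to ask whether those solves can be saved.

Several competing methods have polynomial guarantees. Stochastic approximation reaches accuracy $\epsilon$ in the convex case with $O(\epsilon^{-2})$ second-stage solves (Nemirovski et al. [14]). Proximal bundle methods with exact oracles have polynomial bounds for every constant proximal weight (Díaz and Grimmer [6]; see also Lin and Zhang [12]). Barros et al. [1] and Leclère [10] give recent complexity bounds for dual dynamic programming. These results do not cover argmax cuts, whose errors depend on the history of the run. We know of no earlier polynomial upper bound or superpolynomial lower bound for regularized SD.

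Three questions therefore arise. (i) Is SD polynomial in the problem size and $1/\epsilon$? (ii) Can the argmax procedure be inserted into SD-MM as it stands? (iii) Can stored vertices be used with a polynomial guarantee and only one solve per scenario?

Our main contribution is a negative answer to (i), with an exponential lower bound (Theorem 1). The same construction answers (ii) negatively. We answer (iii) positively in Theorem 2.

The lower bound rests on a simple mechanism. If a dual vertex helps only the scenario that produced it, the gradient of the SD model is an average of gradients taken at old iterates. Such averaging produces oscillation with vanishing friction, as studied by Cabot et al. [3]. An oscillation leaves many scenarios with poor minorants. Later vertices can give those scenarios cuts that are valid and higher, yet have misleading slopes. We use these slopes to drive a new oscillation, which leaves a larger group of poorly evaluated scenarios. The process sustains itself for exponentially many iterations, and throughout it the model has the wrong sign in one coordinate.

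Section 2 constructs the instance and proves the lower bound. Section 3 gives the polynomial bounds, and Section 4 concludes.

### 1.1 Technical Preliminaries and Notations

Norms are Euclidean, $\Delta$ is the diameter of $X$, and $\zeta^*$ is the optimal value of (1). We assume that $H\ge0$ and that $\Pi=\{\pi:D^\top\pi\le d\}$ is a nonempty polytope. The *cut given by $\pi$ to scenario $\xi$* is

$$h_{\pi,\xi}(x)=\pi^\top(e(\xi)-C(\xi)x).$$

By duality, $H(x,\xi)=\max_{\pi\in\Pi}h_{\pi,\xi}(x)$. We may therefore define a second stage by giving a polytope and, for each scenario, a linear objective whose coefficients are affine in $x$. Every such second stage has fixed and complete recourse.

**Definition 1.** *A circuit is a sequence of gates $\gamma_l=\max\{0,A_l\}$, where $A_l$ is affine in the inputs and the earlier gates. Its outputs are affine in the inputs and the gates.*

We identify $\mathbb R^2$ with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and use $\langle\cdot,\cdot\rangle$ for the real inner product.

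In Section 2, asymptotic notation refers to $q\to\infty$ and is uniform over all indices. Constants may depend on the parameters of the algorithm, and $A\sim B$ means $A=(1+o(1))B$. Put $\delta=2^{-q^2}$, and call a quantity *negligible* if its size is at most $2^{O(q)}\delta$.

## 2 A Lower Bound for SD

In this section $F$ is linear and deterministic. We fix $r\in(0,1)$ and positive weights satisfying

$$c_k/k^a\to c\in(0,\infty)\quad\text{for some }a\ge0.\tag{3}$$

The usual constant weight is the case $a=0$.

**Algorithm 1: Regularized SD [9, 16]**

Start with $\bar x^0=x^1\in X$ and $V=\emptyset$. For $k=1,2,\dots$:

1. Draw $\xi_k$ independently. Add to $V$ an optimal vertex of $\Pi$ for $(x^k,\xi_k)$ and one for $(\bar x^{k-1},\xi_k)$.
2. For each $x'\in\{x^k,\bar x^{k-1}\}$, form the new cut $\frac1k\sum_{i\le k}h_{\pi_i,\xi_i}$, where $\pi_i\in\arg\max_{\pi\in V}h_{\pi,\xi_i}(x')$.
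3. Retain any subset of the older cuts and multiply them by $(k-1)/k$. Let $M_k$ be $F$ plus the maximum of the new and retained cuts.
4. Set $\bar x^k=x^k$ if $k=1$ or
$$M_k(x^k)-M_k(\bar x^{k-1})<r\,[M_{k-1}(x^k)-M_{k-1}(\bar x^{k-1})].$$
Otherwise set $\bar x^k=\bar x^{k-1}$.
5. Solve the master problem $x^{k+1}=\arg\min_{x\in X}M_k(x)+\frac{c_k}2\|x-\bar x^k\|^2$.

The case $a\ge1$ is elementary. Until the proof of Theorem 1 we assume $a<1$.

### 2.1 Instance Design

Real constants in the instance are understood to be rounded to rationals with polynomially many bits, so that all resulting errors are negligible.

**Schedule.** Let

$$K=2^q,\quad p=q^{-4},\quad\kappa=q^{1/4},\quad k_1=q^{\lceil20/(1-a)\rceil},\quad k_t=\lceil k_1(1+q^{-2})^{t-1}\rceil .$$

Let $T$ be the largest $t$ with $k_t\le K$, so that $T\le q^3$. For $1\le t\le T$, define the window $W_t=\{k_t,\dots,k_{t+q}-1\}$ and

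$$L_t=|W_t|,\qquad\theta_t=\Big(\frac p{k_tc_{k_t}}\Big)^{1/2},\qquad\mu_t=\frac p{\theta_t},\qquad n_t=\Big\lceil\frac1{\kappa\theta_t}\Big\rceil .$$

For $k\in W_t$, condition (3) gives

$$L_t\sim k_t/q,\qquad kc_k\sim\mu_t/\theta_t,\qquad\theta_t=O(q^{-12}),\qquad\theta_tk_t=\Omega(q^8).\tag{4}$$

In particular, $q^7\le n_t=o(k_{t+1}-k_t)$.

The first $n_t$ iterations of $W_t$ form its *ascent*, the last $n_t$ form its *descent*, and the rest form its *orbit*. Together with the times before and after $W_t$, these are the five *phases* for $t$. The four *switching times* are the first indices of the last four phases.

We also put $w_k=\sum_{l<k}1/c_l$. As $k\to\infty$, we have $w_k\sim k^{1-a}/(c(1-a))$.

**First stage.** Let $R=k_1^2$, $\alpha=1/k_1$, $\sigma=R/w_{2k_1}$ and $v_0=\sigma w_{k_1}/2$. Set

$$x=(u,v,\tau,z_1,\dots,z_T)\in X=[0,1]\times[0,R]\times[0,1]\times([-2,2]^2)^T,$$

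$$F(x)=q^{-5}\alpha u-\sigma v-4^{-q}\tau,\qquad x^1=(1,0,\dots,0).$$

The coordinate $\tau$ is a clock, and $v$ starts the process. The vector $z_t$ will oscillate during $W_t$. SD will keep $u$ near its worst value, which is $1$.

**Scenarios.** A scenario is a pair $\xi=(j,s)$ with independent entries. The *label* $s$ is uniform on $\{0,1\}^{3q}$. The *class* $j$ takes each value in $\{1-q,\dots,T\}$ with probability $p$, and an idle value $*$ otherwise. Define $\varphi_*=0$ and

$$\varphi_j(x)=\begin{cases}\max\{0,\ 1-v/v_0\},&j\le0,\\ \max\{0,\ \tfrac12|z_j|^2-\tfrac18\},&j\ge1.\end{cases}\tag{5}$$

A *private cut* of class $j$ at $x'$ is either zero or the tangent at $x'$ to the second term in (5), subject to its value at $x'$ being at least $\varphi_j(x')-\delta$. The idle class has only the zero cut. Since $R/v_0\le4+o(1)$, all private cuts take values in $[-13,4]$ on $X$.

**Public cuts.** Class $t-q$ will steer $z_t$. Put

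$$\bar N_j=\begin{cases}2^{-1/(1-a)}pk_1,&j\le0,\\ pL_j,&j\ge1,\end{cases}\qquad\quad g_t=\frac{\mu_t}{\bar N_{t-q}} .$$

By (4),

$$g_t\theta_t\le(1+o(1))/L_t,\qquad\kappa g_t=o(1).\tag{6}$$

Let $Z(\omega)$ be the piecewise linear interpolant of $e^{\mathrm i\omega}$ at the multiples of $\pi/(2q)$. For $k$ in the orbit of $W_t$, define the target

$$z_k^*=Z\big(\theta_tc_{k_t}(w_k-w_{k_t+n_t})\big),$$

suppressing its dependence on $t$. Its first value is $1$, and we call its last value $z^*_{\rm end}$. We have

$$|z_k^*|=1+o(1),\qquad z^*_{k+1}-z^*_k=\theta_t(\mathrm iz_k^*+o(1)).\tag{7}$$

The *public cut* of class $t-q$ issued at $x'$ is

$$\psi_{t-q}[x'](x)=\lambda+\langle b,z_t\rangle-\alpha u,$$

where $\lambda$ and $b$ depend on the coordinates $\tau'$ and $z_t'$ of $x'$. When $\tau'=4^{-q}w_k$, they are as follows.

| Phase of $k$ | $\lambda$ | $b/g_t$ |
|---|---|---|
| before $W_t$ | $-20$ | $0$ |
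| ascent | $-0.20$ | $-\kappa$ |
| orbit | affine in $\tau'$, rising from $-0.18$ to $-0.14$ | $-\mathrm i+z'_t-z_k^*$ |
| descent | $-0.12$ | $\kappa z^*_{\rm end}$ |
| after $W_t$ | $-0.10$ | $0$ |

For all remaining classes, the public cut is the constant $-20$.

A circuit of polynomial size computes this table. Each coordinate of $Z$ is a function of a triangle wave with $O(q)$ linear pieces. A triangle wave with $2^{O(q)}$ periods is an $O(q)$-fold iterate of $y\mapsto\min\{2y,2-2y\}$.

To combine the phases, take for each phase a piecewise linear function $\chi(\tau')\in[0,1]$ that is $1$ at the clock values of that phase and $0$ at the others. Clip the formulas of the phase to $[-20\chi,20\chi]$ and add the results. A final clipping ensures, for every input, that

$$-20\le\lambda\le-0.1,\qquad\|b\|_\infty\le2\kappa g_t .\tag{8}$$

The resulting map is $2^{O(q)}$-Lipschitz.

### 2.2 Realization as a Linear Program

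The next proposition builds a second stage whose optimal vertices carry these cuts. It uses two known devices. One is a short polyhedral approximation of a quadratic, as in Ben-Tal and Nemirovski [2], for which we use the sawtooth formula of Yarotsky [17]. The other is the evaluation of a circuit by a linear program, as in Dobkin et al. [7].

**Proposition 1.** *There is a second stage with polynomially many rows, columns and bits per coefficient such that $|H(x,(j,s))-21-\varphi_j(x)|\le\delta$ on $X$. Let $\pi$ be any optimal dual vertex for $(x',(j,s))$. After subtracting $21$, and up to $\delta$ in each coefficient, $\pi$ gives*

*(a) to $(j,s)$, a private cut $\ell$ of class $j$ at $x'$;*

*(b) to $(j,s')$, the cut $\ell-40\|s-s'\|_1$;*

*(c) to every scenario of a class $j'\ne j$, the public cut $\psi_{j'}[x']$.*

*Proof.* **Quadratics.** For $y_0\in[0,1]$, impose $0\le y_l\le\min\{2y_{l-1},2-2y_{l-1}\}$ for $l=1,\dots,m$. Then

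$$y_{l-1}(1-y_{l-1})\ge\tfrac14y_l+\tfrac14y_l(1-y_l),$$

with equality when the upper bound on $y_l$ is attained. Iterating gives $y_0-\sum_{l\ge1}4^{-l}y_l\ge y_0^2$, with excess at most $4^{-m}$ when all upper bounds are attained.

Rescale this construction and apply it to each coordinate of a fixed box. For any $\epsilon_0>0$, we obtain a polytope $Q$ with $O(\log(1/\epsilon_0))$ inequalities and affine functions $(y,\vartheta)$ on it. They satisfy $\vartheta\ge\|y\|^2/2$, and every $y$ in the box has a lift with excess at most $\epsilon_0$. If $x'$ is in the box and a point of $Q$ maximizes $\langle x',y\rangle-\vartheta$ to within $\epsilon_1$, then

$$\tfrac12\|y-x'\|^2+\big(\vartheta-\tfrac12\|y\|^2\big)\le\epsilon_0+\epsilon_1.\tag{9}$$

**Circuits.** Take the circuit for a public cut, with coefficients bounded by $A\ge1$ and gate values bounded by $U$. Let its input $y$ come from a copy of $Q$. Impose $0\le\gamma_l\le U$, $\gamma_l\ge A_l$, and (8). The exact gate values $\gamma^*(y)$ are feasible.

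For any feasible $\gamma$, let $s_l=\gamma_l-\max\{0,A_l\}\ge0$. Induction on $l$ gives

$$|\gamma_l-\gamma_l^*-s_l|\le\sum_{m<l}(2A)^{l-m}s_m .$$

For $0<\epsilon_2\le1/(8A)$, it follows that $\sum_l\epsilon_2^l(\gamma_l-\gamma_l^*)\ge\frac23\sum_l\epsilon_2^ls_l$. Hence every maximizer of

$$\langle(\tau',z_t'),y\rangle-\vartheta-\sum_l\epsilon_2^l\gamma_l\tag{10}$$

evaluates the circuit exactly at its own input $y$. This input satisfies (9) for the point $(\tau',z'_t)$, with $\epsilon_1=2\epsilon_2U$. Values $\epsilon_0,\epsilon_2=2^{-\mathrm{poly}(q)}$ therefore make the output accurate to $\delta/2$.

**Assembly.** For each class $j$, form three polytopes, called branches. Each point of a branch carries a cut.

- The first branch is a cube of vectors $\hat s\in[0,1]^{3q}$. It carries the zero cut.
- For $j\ge1$, the second branch is such a cube times $Q$, and it carries $\langle y,z_j\rangle-\vartheta-1/8$. For $j\le0$, it is a cube and carries $1-v/v_0$. For the idle class it is omitted.
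- The third branch is the circuit polytope, and it carries the output cut. For a constant public cut it is a single point, on which (10) is read as zero.

Let $\Pi_j$ consist of the points $(\nu_1\pi_1,\nu_2\pi_2,\nu_3\pi_3,\nu)$, where $\nu$ is in the unit simplex and $\pi_l$ is in branch $l$. Homogenizing the inequalities of the branches describes $\Pi_j$. Every vertex lies in one branch, and a linear objective can prescribe any affine objective on each branch. Let $\Pi$ be the product of the $\Pi_j$, with one extra coordinate fixed at $1$ to supply the constant $21$.

On $\Pi_j$, the objective of scenario $(j,s)$ is the value at $x$ of the carried cut. On the first two branches we subtract $40\|\hat s-s\|_1$, which is affine in $\hat s$. By (6) and (8), the third branch has negative value. An optimal vertex thus lies in one of the first two branches and has $\hat s=s$. By (9), it carries a private cut up to the required error.

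On every other factor, the objective is $\epsilon_3$ times (10) on the third branch and $-\epsilon_3$ on the other branches. The optimum of (10) exceeds $-1$, so an optimal vertex carries the required public cut.

Finally, choose $\epsilon_3=2^{-\mathrm{poly}(q)}$ so that these other factors contribute at most $\delta/2$ to any value or coefficient. Evaluating $\pi$ with the objective of each scenario gives (a)–(c). All objective coefficients are affine in $x$. ■

From now on we omit the constant $21$ when comparing cuts for one scenario. We also suppress negligible errors, since every strict comparison below has margin at least $2^{-O(q)}$.

### 2.3 Complexity Analysis

We first isolate the properties of the sample that are needed. The rest of the argument is deterministic.

**Proposition 2.** *With probability $1-O(1/q)$, the first $K$ scenarios satisfy the following.*

*E1. Their labels are distinct.*

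*E2. Every interval of $m\ge q^7$ iterations contains $(1\pm q^{-1/2})pm$ scenarios of each non-idle class.*

*E3. For each $t$, no scenario drawn at a switching time for $t$ has class $t-q$.*

*Proof.* E1 fails with probability at most $K^22^{-3q}$. By the Chernoff bound, E2 fails with probability at most $2(T+q)K^2e^{-q^2/3}$. E3 fails with probability at most $4Tp\le4/q$. ■

The next proposition describes the whole run.

**Proposition 3.** *Suppose E1–E3 hold and $q$ is large. Every run of Algorithm 1 has the following properties for $k\le K$.*

*(a) We have $\bar x^k=x^k$, and $x^{k+1}$ solves the master problem that contains only the two new cuts.*

*(b) We have $\tau^{k+1}=4^{-q}w_{k+1}$ and $v^{k+1}=\min\{R,\ v^k+(1+o(1))\sigma/c_k\}$.*

*(c) The vector $z_t^k$ is zero for $k\le k_t$. During $W_t$, its norm is at most $1+o(1)$ and its steps are $O(\kappa\theta_t)$. In the orbit,*

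$$z_t^k=z_k^*+o(1),\qquad z_t^{k+1}-z_t^k=\theta_t(\mathrm iz_k^*+o(1)).$$

*For $k\ge k_{t+q}$, it is constant and $o(1)$.*

*(d) We have $u^{k+1}\ge1/2$, and $u^{k+1}=1$ if $k\ge5k_1/4$.*

*Proof.* We use induction on $k$. The hypothesis is needed only with each $o(1)$ replaced by a sufficiently small fixed constant. From that weaker form we derive uniform $o(1)$ estimates, so errors do not compound through the induction.

Steps 1–3 compute the new cuts and the solution of the two-cut master centered at $x^k$. That solution is the coordinatewise projection onto $X$ of $x^k-\bar g/c_k$, where $\bar g$ is $\nabla F$ plus a convex combination of the gradients of the two cuts. Steps 4 and 5 show that this is the step SD takes.

**Step 1: The choices of the argmax procedure.** For each class $j$, the public cuts $\psi_j[x^l]$, $l\le k$, are pointwise nondecreasing in $l$ on $X$. To see this, consider the two ways in which they change.

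- At a switching time, $\lambda$ gains at least $0.02$, while $\langle b,z_t\rangle=o(1)$.
- Within an orbit, $\lambda$ gains $(0.04+o(1))/L_t$ per iteration. By (c), (6) and (7), $b$ changes by only $o(g_t\theta_t)=o(1/L_t)$.

Every scenario of a class other than $j$ issues the current public cut for $j$. By E2 and E3, the best stored public cut for class $t-q$ is therefore $\psi_{t-q}[x^{k'}]$, where $k-q^7\le k'\le k$ and $k'$ is in the same phase as $k$.

Scenario $i$ has two *own cuts*, namely the private cuts found at $x^i$ and $x^{i-1}$, with $x^0=x^1$. Their values are at least $-13$. By E1, any other scenario of the same class gives it a value of at most $-36$. Thus, while the public cut of its class has level $-20$, a scenario selects one of its own cuts.

Call a scenario *stale* if neither of its own cuts is zero. Suppose now that $k\ge k_{j+q}$, and evaluate cuts at $x^{k-1}$ or $x^k$.

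- If $j\ge1$, a nonzero own cut is a tangent at a point of norm at least $1/2-o(1)$. Since $z_j=o(1)$, its value is at most $-1/4+o(1)$.
- If $j\le0$, then $v\ge(2-o(1))v_0$, so a nonzero own cut has value at most $-1+o(1)$.

The best public cut has value between $-0.2-o(1)$ and $-0.1+o(1)$. Hence **the stale scenarios of class $j$ select the public cut, and all its other scenarios select zero.**

Let $N_j$ be the number of these stale scenarios. For $j\ge1$, they all arrived in $W_j$, and they include every arrival of class $j$ in the orbit, except possibly the first. For $j\le0$, (b) shows that they are the arrivals of class $j$ before time $(2^{-1/(1-a)}+o(1))k_1$. In both cases E2 gives

$$N_j\sim\bar N_j.\tag{11}$$

**Step 2: The scalar coordinates.** No cut has a slope in $\tau$. Slopes in $v$ have size at most $1/v_0=o(\sigma)$. This proves (b). In particular, $v^k<R$ for $k\le3k_1/2$.

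Before time $k_1$, the model slope in $u$ is $q^{-5}\alpha$. So $u$ falls by at most $q^{-5}\alpha w_{k_1}=O(q^{-5})$.

From time $k_1$ onward, $\Omega(pk)$ scenarios select public cuts. For $k\le2k_1$, class $1-q$ supplies them. For $k>2k_1$, each of the $q$ most recently completed windows supplies $(1+o(1))pk/q$ of them. The slope in $u$ is then at most

$$q^{-5}\alpha-\Omega(p\alpha)=-\Omega(q^{-4}\alpha).$$

This recovers the initial loss by time $5k_1/4$ and holds $u$ at $1$ afterwards. Thus (d) holds.

**Step 3: The oscillations.** Fix $t$ and drop it from the subscripts. Outside $W_t$, no selected cut has a slope in $z$, so $z$ does not move.

For $k\in W_t$, let $P_k$ be the sum, over scenarios $i\le k$ of class $t$, of the $z$-slope of the own cut found at $x^i$. A scenario may select its other own cut instead. The two slopes differ by $O(\theta)$ for an arrival inside the orbit. They differ by $O(1)$ for each of the $O(pn)=O(\mu/\kappa)$ other arrivals in $W_t$, and they agree for earlier arrivals. Since $\theta^2L=O(p)$, the sum of the norms of these differences is

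$$O(pL\theta+\mu/\kappa)=o(\mu).\tag{12}$$

For either new cut, the $z$-gradient is therefore

$$\frac1k\big(P_k+N_{t-q}b_{k'}+o(\mu)\big),\tag{13}$$

where $b_{k'}$ is the slope of the public cut from Step 1. By (4) and (11),

$$z^{k+1}-z^k=-(1+o(1))\,\theta\Big[\frac{P_k}\mu+(1+o(1))\frac{b_{k'}}g+o(1)\Big].\tag{14}$$

The estimates below keep $z$ inside its box, so no projection occurs.

*Ascent.* Here $P_k=O(pn)=o(\mu)$ and $b/g=-\kappa$. The $n$ steps take $z$ from $0$ to $1+o(1)$.

*Orbit.* Define the errors

$$\eta_k=z^k-z_k^*,\qquad\eta_k'=P_k/\mu-\mathrm i+\mathrm iz_k^* .$$

Both are $o(1)$ at the start of the orbit. As long as they are bounded, steps are $O(\theta)$. The delay $k-k'$ then changes $b/g$ by only $O(q^7\theta)=o(1)$, and (14) becomes

$$z^{k+1}-z^k=\theta(\mathrm iz_k^*-\eta_k-\eta_k')+o(\theta).\tag{15}$$

Consider a block of $q^7$ iterations and put $h=q^7\theta=o(1)$. By E2, $P/\mu$ increases over the block by $h(z^k+o(1))$. Together with (7) and (15), this gives

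$$\begin{pmatrix}\eta\\ \eta'\end{pmatrix}_{k+q^7}=\left[I+h\begin{pmatrix}-1&-1\\1&0\end{pmatrix}\right]\begin{pmatrix}\eta\\ \eta'\end{pmatrix}_k+o(h).$$

The inner matrix has the distinct eigenvalues $(-1\pm\mathrm i\sqrt3)/2$. In the norm of a fixed eigenbasis, the bracket has norm at most $1-h/4$ for large $q$. Summing a geometric series shows that the errors are $o(1)$ at all block endpoints. Within a block they change by $O(h)$. They are therefore $o(1)$ throughout the orbit, and (15) gives the orbit estimates in (c).

*Descent.* Here $P_k=O(\mu)$ and $b/g=\kappa z^*_{\rm end}$. Summing (14) over the $n$ steps gives a displacement of $-z^*_{\rm end}+o(1)$. Thus $z$ ends at $o(1)$, which completes (c).

**Step 4: Older cuts are inactive.** Restore the constant $21$. With the current set $V$, put

$$U_k(x)=\sum_{i\le k}\max_{\pi\in V}h_{\pi,\xi_i}(x).$$

Every summand is at least $8$. An older cut omits scenario $k$, so $k$ times that cut is at most $U_k-8$ on $X$.

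On the other hand, $k$ times the new cut at $x^k$ equals $U_k$ at $x^k$. By Steps 2 and 3, the comparisons of Step 1 also hold at the two-cut solution $x^{k+1}$. Any shortfall from $U_k$ at that point comes from scenarios that switch between their two own cuts.

At most $q$ windows are open. By (12), their total contribution is at most $q\cdot o(\mu_t)\cdot O(\kappa\theta_t)=o(1)$. Among the classes $j\le0$, at most two scenarios have different own cuts. They contribute $O(|v^{k+1}-v^k|/v_0)=o(1)$.

All older cuts are thus slack at the two-cut solution. It also solves the full master, whichever cuts were retained.

**Step 5: The incumbent test succeeds.** Let $k\ge2$ and $x^\Delta=x^k-x^{k-1}$. Let $G_k$ be $\nabla F$ plus the gradient of the new cut at $x^k$. This cut attains the model value at $x^k$, so $G_k\in\partial M_k(x^k)$. Likewise $G_{k-1}\in\partial M_{k-1}(x^{k-1})$. By convexity, it suffices to show that

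$$\langle G_k-rG_{k-1},x^\Delta\rangle<0.\tag{16}$$

The coordinates $v$ and $\tau$ contribute nonpositive terms. A vector $z_t$ with $k-1\notin W_t$ contributes nothing.

Suppose that $k-1$ and $k$ both lie in the orbit of $W_t$. By (13), both gradients have $z_t$-component $(\mu_t/k)(-\mathrm iz_k^*+o(1))$. By (c), the contribution is $-(1-r+o(1))p/k$. At most two other windows contain $k-1$, and each contributes $O(\kappa^2p/k)$.

If $k\le3k_1/2$, the coordinate $v$ contributes $-(1-r+o(1))\sigma^2/c_{k-1}=-\Omega(1)$. All positive contributions, including that of $u$, sum to $o(1)$.

If $k>3k_1/2$, then $u$ does not move and exactly $q$ windows contain $k-1$. The left side of (16) is at most

$$\frac pk\big[-(1-r+o(1))(q-2)+O(\sqrt q)\big]<0.$$

This proves (a) and completes the induction. ■

We can now state the main result.

**Theorem 1.** *Fix $r\in(0,1)$ and weights satisfying (3). There is a constant $C_0$ such that, for every sufficiently large $q$, some two-stage stochastic linear program and some starting point have the following properties.*

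1. *The recourse is fixed and complete. There are at most $q^{C_0}$ variables and constraints per stage, every coefficient has at most $q^{C_0}$ bits, and a scenario is specified by $O(q)$ bits.*
2. *The set $X$ is a box of diameter at most $1$, and every function $F+h_{\pi,\xi}$, $\pi\in\Pi$, is $1$-Lipschitz.*
3. *With probability $1-O(1/q)$, every point $x$ in the convex hull of the first $2^q$ candidates and incumbents of Algorithm 1 satisfies*
$$\zeta(x)-\zeta^*\ge q^{-C_0}.$$
*This holds simultaneously for all choices of optimal dual vertices, argmax maximizers and retained cuts.*

*In particular, reaching accuracy $\epsilon$ can take $\exp(\epsilon^{-\Omega(1)})$ iterations on instances of size polynomial in $1/\epsilon$.*

*Proof.* **Case 1: $a<1$.** By Propositions 2 and 3, with the stated probability all these iterates have $u\ge1/2$. So does every point of their convex hull. By Proposition 1, $\zeta$ is within $\delta$ of $q^{-5}\alpha u$ plus a function of the other coordinates. Setting $u=0$ therefore improves any such point by at least $q^{-5}\alpha/4$.

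Now divide the first-stage variables by $2R$ and the objective by $(2R)^2$. This preserves the weights $c_k$ and rescales the run. Before scaling, the diameter is $R+O(\sqrt T)$ and the Lipschitz constants are at most $\sigma+O(1)=o(R)$. Both become at most $1$. The error becomes at least $q^{-5}\alpha/(16R^2)$, which is inverse polynomial in $q$.

**Case 2: $a\ge1$.** Take $X=[0,1]$, $F(x)=q^{-2}x$, a constant $H$, and $x^1=1$. In $2^q$ iterations the iterates fall by at most $q^{-2}\sum_{k\le2^q}1/c_k=O(1/q)$. ■

**Remark 1:** The proof never uses the presence of the second solve in Step 1 of the algorithm, so it also covers SD with one solve per iteration. It covers weights adapted to the outcomes of the incumbent test as well, provided that the sequence produced when every test succeeds satisfies (3).

**Remark 2:** Suppose SD-MM solves only the newest scenario at $x^k$, and uses $U_k/k$ in place of the sample average in its cuts and its inner stopping test. Each scenario then has one own cut, so the shortfall in Step 4 is negligible. The tolerance $\frac c4\|x^{k+1}-x^k\|^2$ of the inner loop is at least $2^{-O(q)}$, because the clock moves. Every inner loop stops at its first candidate, and Theorem 1 holds for this algorithm too.

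## 3 Polynomial Bounds for SD-MM

We now let $F(\cdot,\xi)$ be differentiable and concave. We assume that $F$, $\nabla F$, $e$ and $C$ are bounded, and that

$$\|\nabla F(x,\xi)+\nabla h_{\pi,\xi}\|\le G\qquad\text{for all }x\in X,\ \pi\in\Pi\text{ and }\xi.$$

### 3.1 Exact Cuts

The following bound shows that the failure in Remark 2 is caused by the argmax procedure.

**Proposition 4.** *If $F(\cdot,\xi)$ is linear, the outer iterates of the SD-MM algorithm of [5] satisfy*

$$\frac1K\sum_{k=1}^K\mathbb E\,\zeta(x^{k+1})-\zeta^*\le\frac{c\Delta^2}{2K}+O\big(G\Delta\sqrt{n/K}\big).$$

*Proof.* Let $\zeta_k$ be the sample average objective and $x^*$ an optimal solution. The SD-MM model is a convex minorant of $\zeta_k$, and its error at $x^{k+1}$ is at most $\frac c4\|x^{k+1}-x^k\|^2$. Strong convexity of the master gives

$$\zeta_k(x^{k+1})-\zeta_k(x^*)\le\tfrac c2\big(\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\big).$$

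Dudley's entropy bound for a $G$-Lipschitz family on $X$ gives

$$\mathbb E\sup_{x\in X}\big|(\zeta-\zeta_k)(x)-(\zeta-\zeta_k)(x^*)\big|=O\big(G\Delta\sqrt{n/k}\big).$$

Combine the two estimates and sum over $k$. ■

### 3.2 One Linear Program per Scenario

Stored vertices can be used safely after two main changes. The proximal center is held fixed during an epoch. An old cut is extended to a new scenario by that scenario's tangent, where SD uses zero.

With a single cut, the resulting scheme is a form of Nesterov's dual averaging [15] and is close to the method of Liang et al. [11]. The outer loop follows the proximally guided approach of Davis and Grimmer [4]. The rates below are the familiar ones from that literature. The point is that arbitrary argmax cuts cannot spoil them.

For a center $\bar x$, write

$$a_{\pi,\xi}(x)=F(\bar x,\xi)+\nabla F(\bar x,\xi)^\top(x-\bar x)+h_{\pi,\xi}(x),\qquad\Lambda_k=k(k+1)/2.$$

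**Algorithm 2: Anchored SD-MM**

Choose $\bar x^1\in X$, $c>0$ and integers $S,B$. The set $V$ is kept across epochs. For $s=1,\dots,S$:

1. Set $\bar x=x^1=\bar x^s$ and start with the zero cut.
2. For $k=1,\dots,B$:
   - Draw a fresh $\xi_k$, solve (2) at $(x^k,\xi_k)$, and store an optimal vertex $\pi^k$ in $V$. Put $\ell_k=a_{\pi^k,\xi_k}$.
   - Replace every retained cut $\ell$ by $(\Lambda_{k-1}\ell+k\ell_k)/\Lambda_k$.
   - Add any cuts $\sum_{i\le k}(i/\Lambda_k)a_{\pi_i,\xi_i}$ with $\pi_i\in V$, such as argmax cuts. Let $M_k$ be the maximum of all cuts.
   - Compute $x^{k+1}=\arg\min_{x\in X}M_k(x)+\frac c2\|x-\bar x\|^2$. Cuts with zero multipliers may be deleted.
3. Set $\bar x^{s+1}=\sum_{k\le B}kx^k/\Lambda_B$.

To measure stationarity, define

$$\Phi(x;\bar x)=\mathbb E\max_{\pi\in\Pi}a_{\pi,\tilde\xi}(x)+\tfrac c2\|x-\bar x\|^2,\qquad\Gamma(\bar x)=\zeta(\bar x)-\min_{x\in X}\Phi(x;\bar x).$$

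The convex function $\Phi(\cdot;\bar x)$ majorizes $\zeta$ and has the same value and directional derivatives at $\bar x$. Hence $\Gamma(\bar x)\ge0$. Equality holds exactly when $\bar x$ is d-stationary, that is, when $\zeta'(\bar x;x-\bar x)\ge0$ for all $x\in X$.

**Theorem 2.** *For any choice of additional cuts based on the samples drawn so far, Algorithm 2 solves $SB$ second-stage programs and satisfies*

$$\frac1S\sum_{s=1}^S\mathbb E\,\Gamma(\bar x^s)\le\frac{G\Delta}S+\frac{8G^2}{cB}.$$

*If $F(\cdot,\xi)$ is linear, one epoch with $c=4G/(\Delta\sqrt B)$ gives $\mathbb E\,\zeta(\bar x^2)-\zeta^*\le4G\Delta/\sqrt B$.*

*Proof.* Fix an epoch and condition on its past. Put $\rho(x)=\frac c2\|x-\bar x\|^2$, $m_0=0$ and $m_k=\Lambda_k\min_X(M_k+\rho)$. Deleting cuts with zero multipliers preserves the master solution and its value. Strong convexity and the cut update therefore give, for $x\in X$,

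$$\Lambda_k(M_k+\rho)(x)\ge m_{k-1}+\tfrac{c\Lambda_{k-1}}2\|x-x^k\|^2+k(\ell_k+\rho)(x).$$

Every model is $G$-Lipschitz, so $c\|x^k-\bar x\|\le G$. The right side is $c\Lambda_k$-strongly convex, and its gradient at $x^k$ has norm at most $2kG$. Minimizing it yields

$$m_k\ge m_{k-1}+k(\ell_k+\rho)(x^k)-4G^2/c.$$

Since $x^k$ is chosen before $\xi_k$, we have $\mathbb E(\ell_k+\rho)(x^k)=\mathbb E\,\Phi(x^k;\bar x)$. Evaluating the cuts at the minimizer of $\Phi(\cdot;\bar x)$ shows that $\mathbb E\,m_B\le\Lambda_B\min_X\Phi(\cdot;\bar x)$. Summing over $k$ and applying Jensen's inequality, we obtain

$$\mathbb E\,\zeta(\bar x^{s+1})\le\mathbb E\,\Phi(\bar x^{s+1};\bar x^s)\le\min_X\Phi(\cdot;\bar x^s)+\frac{8G^2}{cB}.$$

The minimum equals $\zeta(\bar x^s)-\Gamma(\bar x^s)$. Summing over epochs and using $\zeta(\bar x^1)-\zeta^*\le G\Delta$ proves the first claim. For linear $F$, the minimum is at most $\zeta^*+c\Delta^2/2$, which proves the second. ■

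## 4 Conclusions

Regularized SD can need exponentially many iterations on problems that stochastic approximation solves with polynomially many second-stage solves. Its cuts remain valid throughout, yet their slopes keep the iterates away from the optimum. Averaging, pruning and power-law tuning of the proximal weight do not remove this behavior. Fixing the center during an epoch and extending old cuts by fresh tangents does remove it.

The lower bound is a worst-case result on an engineered instance with a specified starting point, and it does not conflict with the good behavior of SD on standard test problems. Its accuracy is inverse polynomial, and its first-stage dimension grows with $q$. We do not know whether an exponential bound holds at constant accuracy or in fixed first-stage dimension.
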